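\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\w}{\wedge}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Bem}[Thm]{Remark}
\newtheorem{Bsp}[Thm]{Example}

\title{De Finetti's Dividend Problem with a General Independent Discounting Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider a company whose surplus is a L\'evy process with finite mean and which maximises its expected discounted dividends until ruin. The discounting factor is any upper semicontinuous process that is independent of the surplus and satisfies an integrability condition. It need not be Markovian, monotone or continuous.

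We prove that every such factor admits an optimal barrier, depending on market information only and serving all initial capitals, if and only if the surplus has no negative jumps and a non-negative mean. These are also exactly the models in which the discounting factor can always be replaced by its Snell envelope. For them we determine the value up to a factor $5$, and we give one explicit strategy which earns at least a fifth of the optimum under all non-increasing factors simultaneously. In contrast, every Cram\'er--Lundberg model with positive safety loading has a positive three-state Markov interest rate under which no barrier is optimal for all initial capitals.

\medskip\noindent
{\bf Key words:} dividends, stochastic discounting, barrier strategy, Snell envelope, Brownian risk model, dual risk model.

\noindent{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 91G05, 60G51, 60G40.
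\end{abstract}

\section{Introduction}
\subsection{General Introduction}
Since de Finetti \cite{df}, a company has often been valued by the largest expected present value of the dividends it can pay before ruin. The central structural question is whether it is best to pay out the overflow above a barrier. For a constant interest rate the answer is yes in the Brownian risk model \cite{slg,at} and for L\'evy processes without negative jumps, the so-called dual model \cite{bky}. It is also yes in the Cram\'er--Lundberg model with exponential or completely monotone claim densities \cite{gerber,loeffen}, although not for all claim distributions \cite{am}.

Interest rates are not constant, however, and they can be negative. Stochastic discounting has been treated one model at a time. For a Brownian surplus, Jiang and Pistorius \cite{jp} and Akyildirim et al.\ \cite{agrs} let a Markov chain drive the rate, and Brinker and Eisenberg \cite{be} allow one of two regimes to be negative. Eisenberg \cite{eis} solves the case of a geometric Brownian discounting factor and obtains a viscosity characterisation for a Vasicek rate. Cheng \cite{cheng} treats the geometric Brownian factor in the dual model. Bandini et al.\ \cite{bdfg} prove barrier optimality when the rate is a non-negative, non-decreasing function of a Cox--Ingersoll--Ross (CIR) process. They use free-boundary methods developed for the finite horizon in \cite{de}.

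Our starting point is the paper of Eisenberg and Mishura \cite{em}. They discount by $e^{-r_t}$ with a transient CIR process $r$, a factor which need not be a supermartingale. For a deterministic income and a large volatility of $r$, they show that one should wait whenever $r_t$ exceeds a level $r^*$. For a Brownian surplus they solve one special case and conjecture that a barrier is optimal in general.

In the present paper we ask which of these phenomena need a model for the discounting at all. We keep the independence of surplus and discounting, and otherwise assume only upper semicontinuity and integrability. For a L\'evy surplus with finite mean we obtain three results.
\begin{itemize}
\item Every discounting factor admits a barrier that is optimal for all initial capitals if and only if the surplus has no negative jumps and a non-negative mean (Theorem \ref{thm:main}). The same condition is equivalent to concavity of all value functions. It is also equivalent to the following reduction: the value does not change when the discounting factor is replaced by its Snell envelope. This is not obvious, because money held back for a better moment remains exposed to ruin.
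\item Under this condition, the value for a deterministic income, weighted with the survival probability, gives the true value up to a factor $5$ (Theorem \ref{thm:five}). For a positive mean this yields an exact criterion for finiteness of the value. If interest rates are non-negative, a strategy that ignores them earns at least a fifth of what could be earned by knowing their whole future.
\item In the Cram\'er--Lundberg model with positive safety loading, barrier optimality fails even for a strictly positive random rate, whatever the claim distribution (Theorem \ref{thm:cl}).
\end{itemize}
The closest characterisation known to us is due to Miao \cite{miao}. It concerns a constant rate in renewal models, and singles out exponential claims among those with increasing hazard rate.

Our proofs do not use a Hamilton--Jacobi--Bellman equation. Propagating concavity through an iteration is an idea used in \cite{jp}. To cope with jumps we work with functions that are both concave and subharmonic. We then pass to continuous time by an exchange argument of the kind familiar from lattice programming \cite{topkis}.

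The next subsection collects the facts on discounting factors and L\'evy processes that we need. Section \ref{sec:main} contains the control problem, the three theorems and a conclusion. Technical proofs are deferred to the appendix, Section \ref{app}.

\subsection{Preliminaries}
We work on a complete probability space with two independent filtrations satisfying the usual conditions: $\mathbb G=\{\mG_t\}$ describes the market and $\mathbb H=\{\mathcal H_t\}$ the company. Let $\mF_t:=\bigcap_{s>t}(\mG_s\vee\mathcal H_s)$ and $\mathbb F=\{\mF_t\}$. A \emph{market process} is a non-negative $\mathcal B(\R_+)\otimes\mG_\infty$-measurable process $Z$. By independence, its $\mathbb G$-optional projection ${}^oZ$ is also its $\mathbb F$-optional projection.

\begin{Def}
A \emph{discounting factor} is a market process $D$ with upper semicontinuous paths such that the variables $D_\eta$, with $\eta$ ranging over the finite $\mathbb G$-stopping times, are uniformly integrable. Its \emph{Snell envelope} is the $\mathbb G$-optional process $S$ with
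$S_\eta=\operatorname{ess\,sup}_{\eta'\ge\eta}\mE[D_{\eta'}|\mG_\eta]$. We put
\[
p(t):=\mE[S_t]=\sup_{\eta\ge t}\mE[D_\eta],\qquad \|D\|:=p(0)+\int_0^\infty p(t)\md t,
\]
and call $D$ \emph{proper} if $\|D\|<\infty$.
\end{Def}

We do not require $D$ to be adapted. If $D$ is non-increasing, then $S={}^oD$ and $p(t)=\mE[D_t]$ is the price of a zero-coupon bond. In general, $S$ is a strong supermartingale of class (D). For a proper $D$ we have $p(t)\to0$, and the Mertens decomposition gives
\begin{equation}
S={}^oA\quad\mbox{for some market process $A$ with non-increasing paths};\label{mertens}
\end{equation}
see \cite[Appendix I]{dm} and \cite{ek}. Semicontinuity plays no role in \eqref{mertens}.

For $K\in\mathbb N$ let $D^{[K]}:=(D\w K)\one_{[0,K]}$, which is again a discounting factor. The function $p$ belonging to $D-D^{[K]}$ is bounded by that of $D$, and also by $\sup_\eta\mE[(D_\eta-K)^+]+p(K)$. Hence, for a proper $D$,
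\begin{equation}
\|D-D^{[K]}\|\to0\quad\mbox{as $K\to\infty$}.\label{trunc}
\end{equation}

Let $L$ be an $\mathbb H$-L\'evy process with Gaussian coefficient $\sigma$, L\'evy measure $\nu$ and $\mE|L_1|<\infty$. It remains a L\'evy process when $\mG_\infty$ is added to $\mF_0$. We write
\[
\mu:=\mE[L_1],\qquad \bar L_t:=\sup_{s\le t}L_s,\qquad T_x:=\inf\{t\ge0:\ x+L_t<0\}.
\]
Note that $\mE[\bar L_t]=O(1+t)$. The decisive condition will be
\begin{equation}
L\mbox{ has no negative jumps and }\mu\ge0.\tag{A}
\end{equation}
Assume (A) for the rest of this subsection. If $L$ is non-decreasing, then $T_x=\infty$. Otherwise $L_{T_x}=-x$ on $\{T_x<\infty\}$, and $T_x\downarrow T_0=0$ a.s.\ as $x\downarrow0$; see \cite[Chapter 8]{kyp}. For $t,d\ge0$ define
\[
P_tf(x):=\mE[f(x+L_{t\w T_x})],\qquad Q_df(x):=\max_{0\le y\le x}\{f(y)+d(x-y)\}.
\]
The semigroup $P_t$ describes waiting, and $Q_d$ describes one opportunity to pay at unit value $d$. For a concave $f$, the maximum is attained at $y=x\w b(f,d)$, where
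\[
b(f,d):=\inf\{y\ge0:\ f'(y+)\le d\}\in[0,\infty].
\]
If $L$ is non-decreasing, let $\mK$ be the cone of non-negative affine functions on $\R_+$. Otherwise let
\[
\mK:=\{f:\R_+\to\R_+\mbox{ continuous and concave}:\ f(0)=0,\ P_tf\ge f\mbox{ for all }t\ge0\}.
\]
In both cases $\mK$ contains the identity, and its elements are non-decreasing.

\begin{Lem}\label{lem:cone}
If $f\in\mK$, then $P_tf\in\mK$ and $Q_df\in\mK$. Their slopes at infinity are $f'(\infty)$ and $d\vee f'(\infty)$, respectively.
\end{Lem}
\begin{proof}
The slope of $P_tf$ is found by dominated convergence, and that of $Q_df$ from the maximiser above. The affine case is clear, so let $L$ not be non-decreasing.

Since $P_{t+s}f=P_tP_sf\ge P_tf$, the function $P_tf$ is subharmonic and $t\mapsto P_tf$ is non-decreasing. Fix $h>0$. The strong Markov property at $T_x$ gives $P_tf(x+h)-P_tf(x)=\mE[\Delta_x]$ with
\[
\Delta_x:=\begin{cases}f(x+h+L_t)-f(x+L_t)&\mbox{if }T_x>t,\\ P_{t-T_x}f(h)&\mbox{if }T_x\le t.\end{cases}
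\]
Both expressions are non-negative and non-increasing in $x$. As $x$ grows, one can only pass from the second to the first, and
\[
P_sf(h)\ge f(h)\ge f(y+h)-f(y)\quad\mbox{for all }s,y\ge0.
\]
Thus $\Delta_x$ is pathwise non-increasing in $x$, and $P_tf$ is concave. Also $P_tf(0+)=P_tf(0)=0$ because $T_x\downarrow0$.

Let $g=Q_df$ and $b=b(f,d)$. Then $g=f$ on $[0,b]$, and $g$ is affine with slope $d$ beyond $b$. So $g$ is concave and $g\ge f$. For $x\le b$ we get $P_tg(x)\ge P_tf(x)\ge g(x)$ for all $t$. For $x>b$, use this inequality at $b$ and the strong Markov property at $T_{x-b}$:
\[
P_tg(x)\ge\mE[g(x+L_{t\w T_{x-b}})]=g(x)+d\mu\,\mE[t\w T_{x-b}]\ge g(x).\qedhere
\]
\end{proof}

Suppose now that $\mu>0$ and that $L$ is not non-decreasing. Then $\Psi(\theta):=\log\mE[e^{-\theta L_1}]$ is strictly convex on $\R_+$, with $\Psi'(0)=-\mu$ and $\Psi(\infty)=\infty$. Whenever $\Psi'(\theta)<0$, let $\Phi_\theta>0$ solve $\Psi(\theta+\Phi_\theta)=\Psi(\theta)$. It is known that $\mP[T_x<\infty]=e^{-\Phi_0x}$; see \cite[Chapter 8]{kyp}.

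\begin{Lem}\label{lem:phi}
If $\Psi'(\theta)<0$, then $\Phi_\theta\ge\Phi_0|\Psi'(\theta)|/\mu$.
\end{Lem}
The proof is given in Section \ref{app}.

\section{Main Results}\label{sec:main}
Condition (A) is no longer assumed. The surplus is $X_t=x+L_t$ with $x\ge0$. A strategy is an $\mathbb F$-adapted, non-decreasing, right-continuous process $C$ with $C_{0-}=0$. We write
\[
X^C:=X-C,\qquad \tau^C:=\inf\{t\ge0:\ X^C_t<0\}.
\]
The strategy is \emph{admissible} if $X^C_t\ge0$ whenever $C$ jumps at $t$. For a market process $Z$, the return and the value are
\[
J_Z(x,C):=\mE\Big[\int_{[0,\tau^C]}Z_t\md C_t\Big],\qquad V_Z(x):=\sup_{C\ {\rm admissible}}J_Z(x,C).
\]
We omit $x$ when it is fixed. Since $J_Z=J_{{}^oZ}$, we always have $V_D\le V_S$.

A \emph{barrier} is a $\mathbb G$-progressive process $\beta$ with values in $[0,\infty]$ and lower semicontinuous paths. In particular, it is independent of the surplus. The corresponding strategy is
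\[
C^\beta_t:=\sup_{s\le t}\,(X_s-\beta_s)^+.
\]
It is right-continuous by semicontinuity, and it is admissible because $X^{C^\beta}_t=\beta_t$ at its jump times. We call $\beta$ \emph{optimal} for $D$ if $J_D(x,C^\beta)=V_D(x)$ for all $x\ge0$.

\begin{Thm}\label{thm:main}
For a L\'evy process $L$ with finite mean, the following are equivalent.
\begin{itemize}
\item[(i)] $L$ has no negative jumps and $\mu\ge0$.
\item[(ii)] Every proper discounting factor has an optimal barrier.
\item[(iii)] $V_D$ is concave for every proper discounting factor $D$.
\item[(iv)] $V_D=V_S$ for every proper discounting factor $D$ with Snell envelope $S$.
\end{itemize}
Each of (ii)--(iv) implies (i) even if it is assumed only for deterministic interest rates that take one negative and then one positive value.
\end{Thm}
The proof occupies the next two subsections.

\subsection{The case of no negative jumps and $\mu\ge0$}
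Assume (A). Admissibility, right-continuity and the absence of negative jumps give
\begin{equation}
X^C\ge0\mbox{ on }[0,\tau^C],\qquad X^C_{\tau^C}=0\mbox{ on }\{\tau^C<\infty\}.\label{creep}
\end{equation}
Define
\begin{equation}
\ell_x(t):=x+\mu\,\mE[t\w T_x],\qquad U_D(x):=x\,p(0)+\mu\int_0^\infty p(t)\,\mP[T_x>t]\md t.\label{U}
\end{equation}

\begin{Lem}\label{lem:upper}
If $D$ is proper, then $V_D(x)\le V_S(x)\le U_D(x)\le(x+\mu)\|D\|$. Semicontinuity of $D$ is not needed.
\end{Lem}
\begin{proof}
Let $C$ be admissible and $\tau=\tau^C\le T_x$. By \eqref{creep} and optional stopping,
$\mE[C_{\zeta\w\tau}|\mG_\infty]\le\ell_x(\zeta)$ for every bounded $\mG_\infty$-measurable $\zeta\ge0$. By monotone convergence this extends to $\zeta\le\infty$. With $A$ from \eqref{mertens} and $\zeta_y:=\sup\{t:A_t>y\}$,
\[
J_S(C)=J_A(C)\le\mE\int_0^{A_0}C_{\zeta_y\w\tau}\md y\le\mE\int_0^{A_0}\ell_x(\zeta_y)\md y=U_D(x),
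\]
because $\mE[A_t]=p(t)$.
\end{proof}

\subsubsection{Limits of barriers}
The set of returns has no evident convexity, because the ruin time depends on the strategy. The following two properties take its place.

\begin{Lem}\label{lem:lattice}
Let $D$ be a proper discounting factor and let $C,C',C^n$ be admissible for the same $x$.
\begin{itemize}
\item[(a)] $C\vee C'$ is admissible and $J_D(C\vee C')\ge J_D(C)+J_D(C')-V_D$.
\item[(b)] If, almost surely, $C^n_t\to C_t$ at all continuity points $t>0$ of $C$, then $\limsup_nJ_D(C^n)\le J_D(C)$.
\end{itemize}
\end{Lem}
The proof is given in Section \ref{app}.

\begin{Lem}\label{lem:closure}
Let $D^1\ge D^2\ge\dots$ be proper discounting factors with pointwise limit $D$. Let $\beta^m$ be barriers such that
\[
e_m(x):=V_{D^m}(x)-J_{D^m}(x,C^{\beta^m})
\]
is summable for every $x$. Let $\gamma^m$ be the lower semicontinuous envelope of $\inf_{n\ge m}\beta^n$. Then $\beta:=\sup_m\gamma^m$ is an optimal barrier for $D$, and $V_{D^m}\downarrow V_D$.
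\end{Lem}
\begin{proof}
Under the usual conditions, the one-sided lower limits of a progressive process are progressive \cite[Chapter IV]{dm}. Hence $\gamma^m$ and $\beta$ are barriers.

Fix $x$, and put $v:=\lim_mV_{D^m}\ge V_D$ and $C^{m,n}:=C^{\beta^m}\vee\dots\vee C^{\beta^n}$. For $m<n$, Lemma \ref{lem:lattice}(a) gives
\[
J_{D^m}(C^{m,n})\ge J_{D^m}(C^{m+1,n})-e_m\ge J_{D^{m+1}}(C^{m+1,n})-e_m.
\]
Iterating, we obtain
\begin{equation}
J_{D^m}(C^{m,n})\ge v-\sum_{j\ge m}e_j.\label{near}
\end{equation}

As $n\to\infty$, $C^{m,n}_t$ increases to $\tilde C_t:=\sup_{s\le t}(X_s-g_s)^+$, where $g:=\inf_{n\ge m}\beta^n$. For any function $g$, the set of $s$ with $\liminf_{u\uparrow s}g_u<\liminf_{u\downarrow s}g_u$ is countable. Here this set is determined by $\mG_\infty$, so by independence it a.s.\ contains no jump time of $L$. Consequently, for all $s$,
\[
X_s-\gamma^m_s\le\limsup_{u\to s}\,(X_u-g_u),
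\]
where $u=s$ is allowed. Thus $\tilde C_t\le C^{\gamma^m}_t\le\tilde C_{t'}$ for $t<t'$, and $\tilde C=C^{\gamma^m}$ at the continuity points $t>0$ of the latter. By Lemma \ref{lem:lattice}(b), \eqref{near} holds for $C^{\gamma^m}$ as well.

Since $X$ has no negative jumps, the functions $X-\gamma^m$ are upper semicontinuous. They decrease to $X-\beta$, so their maxima over $[0,t]$ converge. Hence $C^{\gamma^m}_t\downarrow C^\beta_t$ for all $t$. For fixed $k$, Lemma \ref{lem:lattice}(b) yields
\[
J_{D^k}(C^\beta)\ge\limsup_mJ_{D^k}(C^{\gamma^m})\ge\limsup_mJ_{D^m}(C^{\gamma^m})\ge v.
\]
Letting $k\to\infty$, dominated convergence gives $J_D(C^\beta)\ge v\ge V_D$.
\end{proof}

\subsubsection{Construction of the optimal barrier}
We begin with finitely many payment dates $t_k=kh$, $0\le k\le n$.

\begin{Lem}\label{lem:discrete}
Let $d_k\ge0$ be bounded and $\mG_{t_k}$-measurable. Let $W(x)$ be the supremum of
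$\mE\sum_kd_k\,\Delta C_{t_k}\one_{[t_k\le\tau^C]}$
over the admissible strategies that pay only at the dates $t_k$. Then $W$ is concave, and it is attained for all $x$ by one barrier which is infinite off these dates. Moreover, $W$ does not change if $(d_k)$ is replaced by its Snell envelope $\hat d_n:=d_n$, $\hat d_k:=d_k\vee\mE[\hat d_{k+1}|\mG_{t_k}]$.
\end{Lem}
\begin{proof}
Define random functions by
\begin{equation}
w_n:=0,\qquad v_k:=Q_{d_k}w_k,\qquad w_{k-1}:=\mE[P_hv_k|\mG_{t_{k-1}}],\label{rec}
\end{equation}
using regular conditional distributions on $C(\R_+)$. All of them are bounded by one deterministic affine function. Mixtures of such elements of $\mK$ lie in $\mK$, so $v_k,w_k\in\mK$ by Lemma \ref{lem:cone}.

For a given strategy, let $Y_k$ and $Y_k'$ be the surplus before and after the payment at $t_k$, both set to zero after ruin. Independence gives $\mE[v_{k+1}(Y_{k+1})|\mF_{t_k}]=w_k(Y_k')$. Further,
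\[
d_k(Y_k-Y_k')+w_k(Y'_k)\le v_k(Y_k),
\]
with equality if $Y_k'=Y_k\w b(w_k,d_k)$. Summing over $k$ shows that $W(x)=\mE[v_0(x)]$ and that the barrier $\beta_{t_k}:=b(w_k,d_k)$ attains it.

By Lemma \ref{lem:cone} and backward induction, $v_k'(\infty)=d_k\vee w_k'(\infty)=\hat d_k$. If $d_k<\hat d_k$, then $w_k'\ge\hat d_k$ everywhere by concavity, so $Q_{d_k}w_k=w_k=Q_{\hat d_k}w_k$. Hence \eqref{rec} is the same for $(\hat d_k)$ as for $(d_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}: (i) implies (ii)--(iv)]
\emph{Step 1.} Let $D$ be bounded by $K\in\mathbb N$ and vanish after time $K$. For $m\ge1$ put $h=2^{-m}$ and
\[
D^m_t:=\max\{D_s:\ (t-2h)^+\le s\le t\}.
\]
These are proper discounting factors, and $D^m\downarrow D$ by upper semicontinuity. Apply Lemma \ref{lem:discrete} with $d_k:=\mE[D^m_{t_k}|\mG_{t_k}]$ and $t_n=K+1$, and set $d_k=\hat d_k=0$ for $k>n$. We obtain a barrier $\beta^m$ and a concave function $W_m=J_{D^m}(\cdot,C^{\beta^m})$.

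Let $k(t):=\lceil t/h\rceil$ and $Z_t:=\hat d_{k(t)}$. We have $D_t\le D^{m+1}_t\le D^m_{t_{k(t)}}$. So, for finite $\mathbb G$-stopping times $\eta\le\eta'$,
\[
\mE[D^{m+1}_{\eta'}|\mG_\eta]\le\mE[d_{k(\eta')}|\mG_\eta]\le\mE[Z_\eta|\mG_\eta].
\]
By the section theorem, both ${}^oD^{m+1}$ and $S$ are dominated by ${}^oZ$.

Next we compare $V_Z$ with $W_m$. Given an admissible $C$ with ruin time $\tau$, postpone the payments made in $(t_{k-1},t_k]$ to $t_k$ for all $k<k(\tau)$. This does not change their $Z$-value, and the surplus stays non-negative up to $\tau$. If $\tau<\infty$, pay out all remaining surplus at $t_{k(\tau)}$. By \eqref{creep}, the new surplus at $\tau$, before this last payment, equals the amount $\pi$ that $C$ pays in $(t_{k(\tau)-1},\tau]$. Put $\xi:=\sup_{s\le h}(L_\tau-L_{\tau+s})$. If $\xi\le\pi$, the company reaches $t_{k(\tau)}$ and pays at least $\pi-\xi$. Otherwise it loses at most $\pi<\xi$. In both cases the loss in $Z$-value is at most $K\xi$. The last assertion of Lemma \ref{lem:discrete} now gives
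\begin{equation}
V_{D^{m+1}}\vee V_S\le V_Z\le W_m+K\varepsilon_m,\qquad\varepsilon_m:=\mE\Big[\sup_{s\le h}(-L_s)\Big].\label{delay}
\end{equation}
Removing the jumps larger than $1$ only decreases $L$, so Doob's inequality gives $\varepsilon_m=O(2^{-m/2})$.

Therefore $V_{D^m}-W_m\le V_{D^m}-V_{D^{m+1}}+K\varepsilon_m$ is summable. Lemma \ref{lem:closure} provides an optimal barrier and shows $W_m\to V_D$. Thus $V_D$ is concave, and \eqref{delay} gives $V_S\le V_D$.

\emph{Step 2.} Let $D$ be proper. By \eqref{trunc}, choose $K_m$ with $\|D-D^{[K_m]}\|\le2^{-m}$. Snell envelopes are subadditive, so Step 1 and Lemma \ref{lem:upper} give
\[
V_{D^{[K_m]}}(x)\le V_D(x)\le V_S(x)\le V_{D^{[K_m]}}(x)+(x+\mu)2^{-m}.
\]
This proves (iii) and (iv). It also shows that an optimal barrier for $D^{[K_m]}$ loses at most $(x+\mu)2^{-m}$ under $D$. Lemma \ref{lem:closure}, applied to the constant sequence $D^m=D$, proves (ii).
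\end{proof}

\subsection{The case of negative jumps or $\mu<0$}
We show that each of (ii)--(iv) rules this case out. Put $\Pi(y):=\int(y+z)^-\,\nu({\rm d}z)$.

\begin{proof}[Proof of Theorem \ref{thm:main}: each of (ii)--(iv) implies (i)]
Fix $t>0$. The expected payment from waiting until $t$ and then liquidating is
\begin{equation}
f_t(x):=\mE[X^+_{t\w T_x}]=x+\mu\,\mE[t\w T_x]+\mE[X^-_{t\w T_x}].\label{ft}
\end{equation}
It is continuous in $t$. Since $X^-_{t\w T_x}\le(\sup_{s\le t}|L_s|-x)^+$, we have $f_t(x)-x\to\mu t$ as $x\to\infty$. We claim that each of (ii)--(iv) implies
\begin{equation}
x\mapsto f_t(x)-x\quad\mbox{is non-decreasing}.\label{mono}
\end{equation}
We use the factors $D^{a,n}_s:=\exp\{-a(t-s)^+-n(s-t)^+\}$ with $a,n>0$. Up to a constant multiple, they correspond to the interest rate $-a$ before $t$ and $n$ afterwards. Note that the dividends paid before ruin in an interval $[u,u+s]$ have expectation at most $f_u(x)+\mE[\bar L_s]$.

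Assume (ii), and let $\beta$ be optimal for $D^{a,n}$. Suppose that $\inf_{[0,u]}\beta<M$ with positive probability, for some $u<t$ and $M<\infty$. On this event the dividends after $u$ have a bound independent of $x$, and those up to $u$ have weight at most $D^{a,n}_u<1$. Then $\limsup_{x\to\infty}J_{D^{a,n}}(x,C^\beta)/x<1$, contradicting $V_{D^{a,n}}\ge f_t$. So $C^\beta$ pays nothing before $t$. For $y\le x$ it follows that
\[
e^{-at}(x-y)+f_t(y)\le V_{D^{a,n}}(x)\le f_t(x)+\mE\int_0^\infty e^{-ns}\md\bar L_s.
\]
Letting $a\to0$ and $n\to\infty$ gives \eqref{mono}.

For (iii) and (iv), observe that for $0<\varepsilon<t$,
\[
f_t(x)\le V_{D^{n,n}}(x)\le e^{-n\varepsilon}(x+\mE[\bar L_t])+f_{t-\varepsilon}(x)+\mE\int_0^\infty e^{-n(s-\varepsilon)^+}\md\bar L_s.
\]
Hence $V_{D^{n,n}}\to f_t$. Under (iii), $f_t(x)-x$ is concave with a finite limit, which gives \eqref{mono}. The Snell envelope of $D^{n,n}$ equals $1$ on $[0,t]$. So (iv) gives $V_{D^{n,n}}(x)\ge x-y+f_t(y)$, and \eqref{mono} follows again.

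By \eqref{mono}, $f_t(x)-x\le\mu t$ for all $x$ and $t$. Taking $x=0$ shows $\mu\ge0$. For $x>0$, the compensation formula and \eqref{ft} give
\[
\mE\int_0^{t\w T_x}\Pi(X_s)\md s=\mE[X^-_{t\w T_x}]\le\mu t\,\mP[T_x\le t]=o(t)\quad\mbox{as }t\to0.
\]
By Fatou's lemma, $\Pi(x)=0$ for all $x>0$. Thus $L$ has no negative jumps.
\end{proof}

\subsection{A strategy that ignores the discounting factor}
The reduction (iv) makes the value accessible without computing the barrier. In this subsection each jump of $L$ carries an independent uniform mark, observed in $\mathbb H$, so that payments can be randomised. Barrier strategies do not use the marks, so under (A) they do not affect the value.

\begin{Thm}\label{thm:five}
Assume (A) and let $U_D$ be given by \eqref{U}.
\begin{itemize}
\item[(a)] For every proper discounting factor, $\frac15U_D\le V_D\le U_D$. If $L$ is non-decreasing or $\mu=0$, then $V_D=U_D$.
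\item[(b)] For each $x$ there is an $\mathbb H$-adapted strategy $C^\circ$ such that $J_D(x,C^\circ)\ge\frac15V_D(x)$ for every market filtration $\mathbb G$ and every non-increasing proper discounting factor $D$.
\item[(c)] Let $\mu>0$ and $x>0$. A discounting factor $D$ satisfies $V_D(x)<\infty$ if and only if $\int_0^\infty p(t)\md t<\infty$.
\end{itemize}
\end{Thm}
In (b), the whole path of $D$ may be $\mG_0$-measurable. In the Brownian risk model with $\mu>0$, the strategy $C^\circ$ pays a fifth of the initial capital at once and then pays at rate $\mu/2$. The thinning of jumps used in general is borrowed from the pruning of L\'evy trees \cite{adv}.

\begin{proof}
We construct an $\mathbb H$-adapted $C^\circ$, with ruin time $\tau$, such that
\begin{equation}
\mE[C^\circ_{t\w\tau}]\ge\tfrac15\,\ell_x(t)\quad\mbox{for all }t\ge0.\label{univ}
\end{equation}
If $\mu=0$, pay $x$ at once. If $L$ is non-decreasing, take $C^\circ=X$. In these cases $\mE[C^\circ_{t\w\tau}]=\ell_x(t)$.

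Otherwise choose $\theta$ with $\Psi'(\theta)=-\mu/2$. Pay $x/5$ at time $0$. Then, until ruin, pay continuously at rate $\sigma^2\theta$, and pay out each jump of size $z$ in full with probability $1-e^{-\theta z}$. These payments form a subordinator with mean
\[
\sigma^2\theta+\int z(1-e^{-\theta z})\,\nu({\rm d}z)=\Psi'(\theta)-\Psi'(0)=\mu/2.
\]
Until ruin, the remaining surplus is a L\'evy process started at $y=4x/5$ with Laplace exponent $\Psi(\theta+\cdot)-\Psi(\theta)$. Its law is the Esscher transform with density process $e^{-\theta L_t-t\Psi(\theta)}$. Since $\Psi(\theta)<0$,
\[
\mP[t<\tau<\infty]=\mE\big[e^{\theta y-\Psi(\theta)T_y}\one_{[t<T_y<\infty]}\big]\ge\mP[t<T_y<\infty].
\]
Lemma \ref{lem:phi} gives
\[
\mP[\tau=\infty]=1-e^{-\Phi_\theta y}\ge1-e^{-\Phi_0y/2}\ge\tfrac12\mP[T_y=\infty].
\]
Hence $\mE[t\w\tau]\ge\frac12\mE[t\w T_y]$. By Lemma \ref{lem:cone} applied to the identity, $x\mapsto\mE[t\w T_x]$ is concave, so $\mE[t\w T_y]\ge\frac45\mE[t\w T_x]$. Altogether,
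\[
\mE[C^\circ_{t\w\tau}]=\frac x5+\frac\mu2\,\mE[t\w\tau]\ge\frac x5+\frac\mu5\,\mE[t\w T_x],
\]
which is \eqref{univ}.

The strategy $C^\circ$ is independent of $S$, and $p$ is non-increasing. Therefore
\[
J_S(C^\circ)=\int_{[0,\infty)}p(t)\md\,\mE[C^\circ_{t\w\tau}]\ge\tfrac15U_D,
\]
and $J_S(C^\circ)=U_D$ in the two special cases. Together with $V_D=V_S\le U_D$, this proves (a). If $D$ is non-increasing, then $J_D=J_S$, which proves (b).

For (c), sufficiency is Lemma \ref{lem:upper}. Conversely, the functions $p$ belonging to $D^{[K]}$ increase to that of $D$. Applying (a) to $D^{[K]}$ gives
$V_D(x)\ge\frac\mu5\,\mP[T_x=\infty]\int_0^\infty p(t)\md t$, and $\mP[T_x=\infty]>0$.
\end{proof}

\begin{Bem}
The constant in (b) cannot exceed $1/2$. Let $\mu>0$, with $L$ not non-decreasing. For $D=\one_{[0,t]}$ the value is $\ell_x(t)$. A strategy earning a fraction $\kappa$ of this value for $t=0$ has $\mE[C_0]\ge\kappa x$, so it survives forever with probability at most $\Phi_0(1-\kappa)x$. Earning the fraction $\kappa$ as $t\to\infty$ requires this probability to be at least $\kappa(1-e^{-\Phi_0x})$. Letting $x\to0$ gives $\kappa\le1/2$.
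\end{Bem}

\begin{Bsp}
Let $D_t=e^{-r_t}$, where ${\rm d}r_t=(ar_t+b)\md t+\delta\sqrt{r_t}\md B_t$ with $a,b,\delta>0$ and a $\mathbb G$-Brownian motion $B$, as in \cite{em}. For $\epsilon=1\w(2a/\delta^2)$, It\^o's formula shows that $e^{\epsilon bt-\epsilon r_t}$ is a supermartingale. So $p(t)\le e^{-\epsilon bt}$, and $D$ is proper for all parameters.

For $L_t=\mu t$, Theorem \ref{thm:five}(a) shows that $p(0)$ is the $x$-derivative of the value function computed in \cite{em}. By the formulas there, $S=D$ if $\delta^2\le2a$. If $\delta^2>2a$, then $S_t>D_t$ exactly when $r_t>r^*$. Now let $L$ be any process satisfying (A). Then an optimal barrier exists. Moreover, since $V_D=V_S$, no optimal strategy pays while $r_t>r^*$. The level found for a deterministic income thus keeps this role in the presence of ruin.
\end{Bsp}

\begin{Bsp}
If $D$ is proper and $E\subset\R_+$ is a closed $\mathbb G$-optional set, then $D\one_E$ is a proper discounting factor. Under (A), a barrier is therefore still optimal when dividends count only at times in $E$. This includes finite and random horizons, temporary dividend bans and arbitrary locally finite sequences of payment dates, each combined with stochastic interest. For a constant rate, the Brownian finite-horizon case was solved in \cite{de} and the case of Poisson dates in \cite{py}.
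\end{Bsp}

\subsection{The Cram\'er--Lundberg model}
The converse in Theorem \ref{thm:main} used a negative interest rate. For the classical insurance model, a positive rate suffices if it is random. Let
\[
L_t=ct+\sigma B_t-\sum_{i=1}^{N_t}Y_i,\qquad\mu=c-\lambda\mE[Y_1]>0,
\]
where the Brownian motion $B$, the Poisson process $N$ of intensity $\lambda>0$ and the i.i.d.\ claims $Y_i>0$ are independent. Cram\'er's condition means that $\mE[e^{-RL_1}]=1$ and $\mE[Y_1e^{RY_1}]<\infty$ for some $R>0$.

\begin{Thm}\label{thm:cl}
Assume that $\sigma=0$ or that Cram\'er's condition holds. Then there are an irreducible Markov chain $I$ on $\{0,1,2\}$, independent of $L$ and started at $0$, and strictly positive rates $\rho_0,\rho_1,\rho_2$ with the following property. If $\mathbb G$ is the filtration of $I$, then $D_t=\exp\{-\int_0^t\rho_{I_s}\md s\}$ has no optimal barrier.
\end{Thm}
The proof is given in Section \ref{app}. The mechanism is as follows. In state $0$ the company expects to be wound up soon, but there is a small chance of a long period of very low interest. A small surplus should be paid out before a claim can take it. A large surplus should be kept, because it makes survival through the favourable period likely.

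The theorem applies to exponential claims, with or without a Brownian part. Hence optimality of regime-dependent barriers for exponential jumps, which is the subject of \cite{jiang}, requires restrictions on the rates or on the chain.

\subsection{Conclusion}
For a L\'evy surplus without negative jumps and with non-negative mean, barrier optimality holds for every proper independent discounting factor. The value depends on the factor only through its Snell envelope, and the deterministic function $p$ determines it up to a factor $5$. No other L\'evy process with finite mean has an optimal barrier for all proper factors.

The barrier is obtained from the recursion \eqref{rec} and the limits in Lemma \ref{lem:closure}. We have not studied its regularity or its feedback form in Markovian models, nor dependence between surplus and discounting. The best constant in Theorem \ref{thm:five}(b) lies in $[1/5,1/2]$, and we do not know its value. We also do not know whether Theorem \ref{thm:cl} extends to $\sigma>0$ with heavy-tailed claims.

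\section{Appendix}\label{app}
\subsubsection*{Proof of Lemma \ref{lem:phi}}
By continuity at $\theta=0$, it suffices to show that $\Phi_\theta/|\Psi'(\theta)|$ is non-decreasing for $\theta>0$. Write $\Phi=\Phi_\theta$ and
\[
g(u):=\frac{\Psi''(\theta+\Phi u)}{\Psi''(\theta)},\qquad\alpha:=\int_0^1g(u)\md u,\qquad\gamma:=\int_0^1ug(u)\md u.
\]
Integrating $\int_0^1\Psi'(\theta+\Phi u)\md u=0$ by parts gives
\[
\Psi'(\theta+\Phi)=\Phi\Psi''(\theta)\gamma,\qquad|\Psi'(\theta)|=\Phi\Psi''(\theta)(\alpha-\gamma).
\]
Implicit differentiation yields ${\rm d}\Phi/{\rm d}\theta=-\alpha/\gamma$, and so
\[
\frac{\rm d}{{\rm d}\theta}\log\frac{\Phi_\theta}{|\Psi'(\theta)|}=\frac1\Phi\Big(\frac1{\alpha-\gamma}-\frac\alpha\gamma\Big).
\]
This is non-negative if and only if $\gamma\ge\alpha^2/(1+\alpha)$.

Since $\Psi''(\theta)=\sigma^2+\int z^2e^{-\theta z}\nu({\rm d}z)$, the function $g$ is a probability mixture of the functions $e^{-zu}$, $z\ge0$. The map $\alpha\mapsto\alpha^2/(1+\alpha)$ is convex, so by Jensen's inequality it suffices to treat $g(u)=e^{-zu}$. For $z=0$ there is equality. For $z>0$ we have $\gamma=(\alpha-e^{-z})/z$ and $\alpha-\gamma=(1-\alpha)/z$. The required inequality $\gamma\ge\alpha(\alpha-\gamma)$ becomes $\alpha^2\ge e^{-z}$. It holds because $\int_0^1e^{-zu}\md u\ge e^{-z/2}$.\hfill$\square$

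\subsubsection*{Proof of Lemma \ref{lem:lattice}}
(a) If $C\vee C'$ jumps at $t$ and, say, $C_t\ge C'_t$, then $C$ jumps at $t$ and so $X_t\ge C_t$. Hence $C\vee C'$ is admissible. Its ruin time is $\varsigma:=\tau^C\w\tau^{C'}$.

Let $C''=C\w C'$ on $[0,\varsigma]$. After $\varsigma$, let $C''=C'$ on the $\mF_\varsigma$-event $\{\tau^C\le\tau^{C'}\}$, and $C''=C$ on its complement. On the first event, \eqref{creep} gives $C'_\varsigma\le X_\varsigma=C_\varsigma$ if $\varsigma<\infty$, so the two pieces agree at $\varsigma$. The complement is symmetric. Thus $C''$ is admissible, with ruin time $\tau^C\vee\tau^{C'}$.

On $[0,\varsigma]$ we have $(C\vee C')+C''=C+C'$. After $\varsigma$, the strategy $C''$ makes the same payments as the surviving one of $C$ and $C'$. Therefore
\[
J_D(C\vee C')+J_D(C'')=J_D(C)+J_D(C'),
\]
and $J_D(C'')\le V_D$ proves the claim.

(b) By \eqref{trunc} and Lemma \ref{lem:upper}, $J_{D^{[K]}}\to J_D$ uniformly over all admissible strategies. So assume $D=D^{[K]}$, and fix a path. If $t>0$ is a continuity point of $C$, then ${\rm d}C^n\to{\rm d}C$ weakly on $[0,t]$. Since $D$ is bounded and upper semicontinuous,
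\[
\limsup_n\int_{[0,t]}D\md C^n\le\int_{[0,t]}D\md C.
\]
If $\tau^C=\infty$, take $t>K$. Otherwise, right-continuity provides continuity points $t>\tau^C$, arbitrarily close to $\tau^C$, with $X_t<C_t$. For each of them $\tau^{C^n}\le t$ eventually. In both cases,
\[
\limsup_n\int_{[0,\tau^{C^n}]}D\md C^n\le\int_{[0,\tau^C]}D\md C.
\]
By \eqref{creep}, these integrals are at most $K(x+\bar L_K)$. The reverse Fatou lemma completes the proof.\hfill$\square$

\subsubsection*{Proof of Theorem \ref{thm:cl}}
Here $\Pi(y)=\lambda\mE[(Y_1-y)^+]$. Let $\psi(y):=\mP[T_y<\infty]$. Both functions are continuous on $\R_+$ and vanish at infinity, and $\psi>0$.

\medskip\noindent\textbf{Part I: a running reward with a dip.}
If $\sigma=0$, the renewal equation for the ruin probability \cite{aa} reads
\[
c\psi(y)=\Pi(y)+\lambda\int_0^y\psi(y-z)\,\mP[Y_1>z]\md z.
\]
So $\Pi/\psi$ has a strict global maximum at $0$. Under Cram\'er's condition, $e^{Ry}\psi(y)$ tends to a positive constant \cite{aa,dg}, while $e^{Ry}\Pi(y)\to0$. So $\Pi/\psi\to0$ at infinity. In either case $\Pi/\psi$ attains its maximum $k_0>0$ at some $y_0$, and it is strictly smaller at some $y_1>y_0$. Put
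\[
F(y):=\mu+\Pi(y)+k(1-\psi(y)),\qquad M(x):=\max_{[0,x]}F.
\]
Fix $k>k_0$ so close to $k_0$ that $F(y_1)<F(y_0)$. Since $F<\mu+k=F(\infty)$, there is $y_2>y_1$ with
\begin{equation}
F(y_1)<M(y_1)<M(y_2).\label{dip}
\end{equation}

\noindent\textbf{Part II: deterministic barriers fail for this reward.}
For $\Lambda>1$ let
\[
\Gamma(x,C):=\mE\int_0^{\tau^C}\Lambda e^{-\Lambda t}F(X^C_t)\md t.
\]
The function $F$ is bounded, positive and continuous. As $\Lambda\to\infty$, the times after $\Lambda^{-1/2}$ become negligible. For fixed $\varepsilon>0$, so does the complement of the event $\{\sup_{t\le\Lambda^{-1/2}}|L_t|<\varepsilon\}$. In particular, a single payment at time $0$ brings $\Gamma(x,\cdot)$ arbitrarily close to $M(x)$ for $x>0$ and large $\Lambda$.

Let $b$ be a deterministic barrier, and work on the above event up to time $\Lambda^{-1/2}$. Suppose first that $b\ge y_1-\varepsilon$ on $[0,1/\Lambda]$. Then the surplus started at $y_1$ stays within $3\varepsilon$ of $y_1$ until $1/\Lambda$, and below $y_1+\varepsilon$ afterwards. Hence
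\[
\Gamma(y_1,C^b)\le(1-e^{-1})F(y_1)+e^{-1}M(y_1)+o(1).
\]
Otherwise, the surplus started at $y_2$ is below $y_1+\varepsilon$ from time $1/\Lambda$ on. Hence
\[
\Gamma(y_2,C^b)\le(1-e^{-1})M(y_2)+e^{-1}M(y_1)+o(1).
\]
The error terms vanish uniformly in $b$ when first $\Lambda\to\infty$ and then $\varepsilon\to0$. By \eqref{dip}, we can fix $\Lambda$, a constant $g>0$ and two single-payment strategies $C^1,C^2$ such that every deterministic barrier $b$ satisfies
\begin{equation}
\Gamma(y_i,C^b)\le\Gamma(y_i,C^i)-g\quad\mbox{for $i=1$ or $i=2$}.\label{gap}
\end{equation}

\noindent\textbf{Part III: the interest rate.}
Let $C$ be admissible with ruin time $\tau$. Optional stopping and the compensation formula give
\[
\mE[C_{t\w\tau}]=x+\mE\int_0^{t\w\tau}\big(\mu+\Pi(X^C_s)\big)\md s-\mE[X^C_t\one_{[t<\tau]}].
\]
Consequently, for $\theta>0$,
\begin{equation}
\mE\int_{[0,\tau]}e^{-\theta t}\md C_t=x+\mE\int_0^\tau e^{-\theta t}\big(\mu+\Pi(X^C_t)-\theta X^C_t\big)\md t.\label{parts}
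\end{equation}
Let $G_q$ be the value function for the constant rate $q$. Since $\mu+\Pi\le c$, \eqref{parts} gives $G_{1/q}(y)\le y+cq$. Further, $C_{t\w\tau}\le y+\bar L_{t\w T_y}$ for the initial capital $y$, and $\bar L_t/t\to\mu$ a.s.\ and in $L^1$. Hence
\[
qG_q(y)\le H_q(y):=\int_0^\infty q^2e^{-qt}\big(y+\mE[\bar L_{t\w T_y}]\big)\md t\longrightarrow\mu(1-\psi(y))\quad\mbox{as }q\to0.
\]
The convergence is locally uniform, because $H_q$ is monotone and the limit is continuous. Also $H_q(y)=O(1+y)$ uniformly in $q\le1$.

Take $\rho_0=\rho_1=q$ and $\rho_2=1/q$. Let the chain jump from $0$ to $1$ at rate $kq/\mu$, and from $0$ to $2$ at rate $\Lambda$. For the moment, let $1$ and $2$ be absorbing. Put $\theta:=\Lambda+q+kq/\mu$.

The event of no jump of $I$ up to time $t$ is an atom of $\mG_t$, and a lower semicontinuous path is determined by its infima over rational intervals. So any barrier $\beta$ coincides with a deterministic barrier $b$ before the first jump of $I$. Write $C=C^b$. Conditioning on that jump and using \eqref{parts}, we get
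\begin{align*}
J_D(x,C^\beta)&\le\mE\int_{[0,\tau]}e^{-\theta t}\md C_t+\mE\int_0^\tau e^{-\theta t}\Big(\frac{kq}\mu G_q+\Lambda G_{1/q}\Big)(X^C_t)\md t\\
&\le x+\mE\int_0^\tau e^{-\Lambda t}\Big(\mu+\Pi+\frac k\mu H_q+\Lambda cq\Big)(X^C_t)\md t
=x+\frac{\Gamma(x,C^b)}\Lambda+o(1)
\end{align*}
as $q\to0$. The error is uniform in $b$, since $0\le X^C_t\le x+\bar L_t$ before ruin.

For a lower bound, follow $C^i$ until the first jump of $I$. In state $2$, pay everything at once. In state $1$, wait for a time $n$ and then pay at a rate $\mu'\in(0,\mu)$. Started from $y$, the latter strategy earns at least $\mu'e^{-qn}\pi_n(y)/q$, where $\pi_n(y)$ is its probability of surviving forever. By the law of large numbers, $\pi_n(y)\uparrow1-\psi(y)$. Use \eqref{parts} and let $q\to0$, $n\to\infty$ and $\mu'\uparrow\mu$, in this order. This gives
\[
\liminf_{q\to0}V_D(y_i)\ge y_i+\Gamma(y_i,C^i)/\Lambda.
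\]
By \eqref{gap}, we can fix $q$ so small that every barrier loses at least $g/(2\Lambda)$ at $y_1$ or at $y_2$.

Finally, make the chain irreducible by letting it return from $1$ and $2$ to $0$ at rate $\epsilon>0$. After the first jump, the discounting is unchanged up to an independent exponential time $\zeta$ of rate $\epsilon$, and all interest rates are at least $q$. So every continuation return from a surplus $y$ changes by at most
\[
\mE\int_\zeta^\infty qe^{-qt}(y+\bar L_t)\md t=(1+y)\,o(1)\quad\mbox{as }\epsilon\to0.
\]
The upper and lower bounds above therefore change by $o(1)$, uniformly in $b$. For small $\epsilon$, every barrier is still strictly suboptimal at $y_1$ or at $y_2$.\hfill$\square$

\end{document}
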